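# How Much Can Pathwise Gradients Gain in Queuing Network Control? Lower Bounds and Separations in Heavy Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Che, Dong and Namkoong observed that pathwise policy gradients for queuing networks need far fewer trajectories than REINFORCE. We ask how large this gain can be, and how much of it is out of reach for every model-free method. We study uniformized Markovian networks with deterministic routing under softmax MaxPressure, in which each class with external arrivals shares its server. The horizon $N$ and traffic intensity $\rho$ satisfy $|1-\rho|=O(N^{-1/2})$.

With $B$ trajectories, REINFORCE has variance $\Theta(N^5/B)$, and no state-dependent baseline lowers this order. Every model-free estimator has mean squared error $\Omega(N^4/B)$ in the worst case over a vanishing neighborhood of the network. An unbiased estimator that replays the exogenous input has variance $\tilde O(N^{7/2}/B)$, and $\tilde O(N^3/B)$ if there is one bottleneck. When the policy parameters affect the cost in overload, no estimator beats $N^3/B$ on average over those parameters and in the worst case over $\rho$.

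For the multi-class single-server queue under work-conserving softmax MaxWeight, all three lower bounds hold and are attained. The second is attained as $B\to\infty$, and the third by a linear-time pathwise recursion.

## 1 Introduction

A queuing network is driven by exogenous arrivals and workloads, and its response to them is known. Che, Dong and Namkoong [1] use this structure to differentiate through a simulation. In their experiments, one trajectory usually gives a better policy gradient than a thousand trajectories of REINFORCE, and the advantage grows with congestion. Their theoretical comparison concerns service-rate control of the $M/M/1$ queue, for which they state a variance ratio of order $(1-\rho)^{-1}$.

This leaves two questions. Could a better model-free method, such as one with a well-fitted critic, recover the gain? And could a better pathwise method gain much more? The $M/M/1$ example does not settle either. In fact, the ratio stated for it does not hold (Observation 1).

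We study these questions for scheduling, using Markovian versions of the networks and softmax policies in [1], on the heavy-traffic time scale. Section 3 gives the assumptions.

- **REINFORCE** has variance at least of order $N^5/B$ under every state-dependent baseline (Theorem 1).
- **Every model-free estimator** has error $\Omega(N^4/B)$ at the network, unless it is comparably biased in an almost identical environment. This holds even if it samples arbitrary state-action pairs adaptively (Theorem 2).
- **Replaying the exogenous input** gives variance $\tilde O(N^{7/2}/B)$ with any number of bottlenecks, and $\tilde O(N^3/B)$ with one (Theorem 3). The separation from model-free methods is therefore polynomial in criss-cross and re-entrant networks.
- **No estimator** improves on $N^3/B$ in a minimax sense, under a non-degeneracy condition on the costs (Theorem 4).
- **In the multi-class single-server queue** the exponents 5, 4 and 3 are all attained, the second as $B\to\infty$ (Theorem 5).

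In that queue, at the relaxation time $N=(1-\rho)^{-2}$, the best possible gain over REINFORCE is thus of order $(1-\rho)^{-4}$. Model-free methods can recover exactly a factor $(1-\rho)^{-2}$ of it.

The cause is state space collapse. The policy holds the queues near its own decision boundaries, so a small parameter change has a large effect on each decision. The effect on the cost is small, because jobs served in a different order lead to the same state. A method that knows the dynamics can use this cancellation directly. A model-free method has to verify it from data.

Section 2 reviews related work and Section 3 sets up the model. Section 4 states the results for networks, Section 5 treats the single-server queue, and Section 6 concludes. Proofs are in the appendix.

## 2 Related Work

**Lower Bounds for Policy Gradients.** Kallus and Uehara [2] derive the asymptotic efficiency bound for policy gradients in general MDPs, and the coefficients in the proof of Theorem 5(b) are a tabular form of their influence function. Ziemann et al. [3] prove two-point bounds for gradient estimation in linear systems. From that literature we borrow the idea of changing the environment without changing the closed loop. Tu and Recht [4] separate particular model-based and model-free methods for linear systems. Recent lower bounds for policy optimization [5, 6] use specially constructed instances. Ours hold at a given queuing network and identify the dependence on congestion.

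**Gradient Estimation in Queues.** Asmussen and Rubinstein [7] analyze the score-function method in heavy traffic. Li et al. [8] show that queuing structure improves specific gradient estimators in a single queue. Our single-server recursion is a discrete-time form of infinitesimal perturbation analysis (IPA) [9]. Rerunning a policy on a fixed input underlies the input-dependent baselines of Mao et al. [10], and expressing sensitivities through paths that merge is standard in perturbation analysis [11]. The new part is the variance analysis. We know of no earlier polynomial separation from all model-free gradient estimators in queuing networks.

**Heavy Traffic.** State space collapse for MaxWeight and MaxPressure is due to Stolyar [12] and Dai and Lin [13]. We use the drift method of Eryilmaz and Srikant [14] and the Lipschitz theorem of Dupuis and Ishii [15]. The quadratic program describing overload follows Shah and Wischik [16].

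## 3 Discrete-Event Model for Queuing Networks

### 3.1 The Scheduling Problem

There are $n$ classes and $m$ servers. Class $j$ is served only by server $i(j)$, at rate $\mu_j>0$. A finished job joins a fixed class $j^+$ or leaves. It changes the queue lengths by $R_j=e_{j^+}-e_j$, where terms indexed by $j^+$ are zero if it leaves. Every route ends, so the $R_j$ form a basis of $\mathbb R^n$.

External arrival rates are $\rho\lambda_j$. A class with $\lambda_j>0$ is an **entry class**, and every class lies on the route of an entry class. The workload of server $i$ is the linear function $w_i$ determined by
$$w_i(R_j)=-1\{i(j)=i\}/\mu_j .$$
We normalize $\max_i w_i(\lambda)=1$, so $\rho$ is the traffic intensity. The **bottlenecks** are $\mathcal B=\{i:w_i(\lambda)=1\}$.

An action $u\in\{0,1\}^n$ selects at most one class per server. At each step, $u_k\sim\pi_\theta(\cdot|x_k)$. We write $\pi_j(x)$ for the probability that $u_j=1$. For holding costs $h_j>0$ and $x_0=0$, let
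$$F=\sum_{k=1}^N h^\top x_k,\qquad J_N(\theta)=\mathbb E F .$$
The task is to estimate $\nabla J_N(\theta)$.

### 3.2 System Description

Fix $\nu>\max_j\mu_j$, and choose the time unit so that $\sum_j\lambda_j+m\nu<1$. Each step has an independent **signal**. It is a class-$j$ arrival with probability $\rho\lambda_j$, a turn for server $i$ with probability $\nu$, and blank otherwise.

On its turn, a server assigned to a non-empty queue does one unit of work on the first job there. Successive class-$j$ jobs need independent geometric numbers of units, with mean $\nu/\mu_j$. The **trace** $\xi$ consists of the $N$ signals and the first $N$ requirements of each class.

The queue lengths form the usual uniformized MDP. Its kernel $P$ moves $x$ to $x+e_j$ with probability $\rho\lambda_j$, moves it to $x+R_j$ with probability $\mu_ju_j1\{x_j>0\}$, and otherwise leaves it unchanged.

Define the pressures $p_j(x)=\mu_j(\theta_jx_j-\theta_{j^+}x_{j^+})$. We consider two settings.

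**Setting MP (soft MaxPressure).** Each server independently selects one of its classes with weight $e^{p_j(x)}$, or idles with weight $1$. Every entry class shares its server with another class. The criss-cross network and both re-entrant families in [1] satisfy this condition.

**Setting MW (work-conserving soft MaxWeight).** There is one server, $n\ge2$, and jobs leave after service. The policy is $\pi_j(x)\propto1\{x_j>0\}e^{p_j(x)}$, with $\pi_j(0)=0$.

**Assumption 1.** The parameter $\theta$ lies in a compact box $\Theta\subset(0,\infty)^n$ with non-empty interior, $|1-\rho|\le\kappa/\sqrt N$, and $N$ is sufficiently large.

Assumption 1 is in force in all theorems. Positive constants $c,C$ may change between lines and depend only on the network, $h$, $\Theta$ and $\kappa$, unless stated otherwise. The notation $\tilde O$ hides powers of $\log N$. The variance of a vector is the trace of its covariance.

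## 4 Gradient Estimation

### 4.1 The REINFORCE estimator

Let $s_k=\nabla\log\pi_\theta(u_k|x_k)$. For baselines $b_k=b_k(x_0,\dots,x_k)$, set
$$\hat g^{\mathsf R}=\sum_{k<N}s_k\Big(\sum_{t>k}h^\top x_t-b_k\Big).$$

**Theorem 1.** In both settings, $\operatorname{Var}\hat g^{\mathsf R}\ge cN^5$ for all baselines. With zero baselines, $\operatorname{Var}\hat g^{\mathsf R}\le CN^5$.

See Appendix A.2 for the proof. Even the exact value function improves the variance only by a constant factor.

### 4.2 Arbitrary model-free estimators

A **model-free estimator with budget $B$** makes $BN$ adaptive queries $(k,x,u)$. Each returns an independent draw of the next state. The estimator may use unlimited computation and may even know $P$, but it is not promised that the environment equals $P$.

Let $\mathcal M(\delta)$ be the set of environments, that is, possibly time-dependent kernels $P'$, with
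$$|P'_k(x'|x,u)-P(x'|x,u)|\le\delta\,P(x'|x,u).$$
Errors in an environment are measured against that environment's own gradient.

**Theorem 2.** In both settings, for every $B\ge1$ there is $P'\in\mathcal M((BN)^{-1/2})$ such that every model-free estimator with budget $B$ satisfies
$$\operatorname{MSE}_P(\hat g)+|\operatorname{Bias}_{P'}(\hat g)|^2\ge cN^4/B .$$

See Appendix A.3 for the proof. The worst-case error over this neighborhood is therefore $\Omega(N^4/B)$. An estimator that is unbiased for general MDPs has variance of at least this order at the queuing network itself.

### 4.3 Estimators that use the trace

For a fixed trace, the cost averaged over the policy's own randomization is smooth in $\theta$. Define the **trace gradient**
$$\hat g^{\mathsf T}(\xi)=\nabla_\theta\,\mathbb E_\theta[F\mid\xi]=\mathbb E[\hat g^{\mathsf R}\mid\xi].$$
It is unbiased and does not use $\rho$.

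**Theorem 3.** In Setting MP, $\operatorname{Var}\hat g^{\mathsf T}=\tilde O(N^{7/2})$ for each fixed $\theta$. If there is one bottleneck, then $\operatorname{Var}\hat g^{\mathsf T}=\tilde O(N^3)$ uniformly on $\Theta$.

See Appendix A.4 for the proof. Averaging $B$ traces divides these bounds by $B$. To implement the estimator, average $\hat g^{\mathsf R}$ with zero baselines over $N^2$ replays of the same trace. By Theorem 1, this adds only $O(N^3)$ to the variance. The saving here is in data; Section 5 saves computation as well.

For the converse, define
$$y(\theta)=\operatorname*{argmin}_{y\in\mathbb R^n}\Big\{\sum_j\theta_jy_j^2:\ w_i(y)\ge1\text{ for }i\in\mathcal B\Big\},\qquad\gamma(\theta)=h^\top y(\theta).$$
The vector $y(\theta)$ is the direction in which the queues grow under slight overload.

**Theorem 4.** In either setting, suppose that $\gamma$ is not constant on $\Theta$ and that $\kappa$ is sufficiently large. Consider any estimator that knows everything except $\rho$, observes $B$ independent traces, and makes $BN$ queries. For some $\rho$ with $|1-\rho|\le\kappa/\sqrt N$,
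$$\int_\Theta\mathbb E|\hat g(\theta)-\nabla J_N(\theta)|^2\,d\theta\ge cN^3/B .$$

See Appendix A.5 for the proof. With one bottleneck $i$, $\gamma$ is the average of the ratios $h_j/w_i(e_j)$ with weights $w_i(e_j)^2/\theta_j$, over classes with $w_i(e_j)>0$. The condition then says that these ratios are not all equal.

## 5 Are the Bounds Attained? A Case Study for the Multi-Class Single-Server Queue

In Setting MW, one pass over the observed path suffices. Write $\pi(x)=(\pi_j(x))_j$. Let $A_k$ be the identity matrix, except that when $x_{k+1}=x_k-e_j$ its $j$th row is
$$q\,e_j^\top+(1-q)\,\pi(x_{k+1})^\top,\qquad q=e^{-\theta_j\mu_j}1\{x_{k+1,j}>0\}.$$
For the derivative $\partial$ in one coordinate of $\theta$, set
$$d_0=\partial\pi(x_0),\qquad d_{k+1}=A_k^\top d_k+\partial\pi(x_{k+1}),\qquad\hat g^{\mathsf P}=-\sum_{k<N}\sum_jh_j\mu_jd_{k,j}.$$
Doing this for each coordinate gives a vector $\hat g^{\mathsf P}$ in $O(N)$ operations, without knowledge of $\rho$.

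**Theorem 5.** In Setting MW:

(a) $\hat g^{\mathsf P}$ is unbiased, and $\mathbb E|\hat g^{\mathsf P}|^2\le CN^3$.

(b) For each $N,\theta,\rho$, there are $\delta>0$ and model-free estimators with
$$\limsup_{B\to\infty}\ B\sup_{P'\in\mathcal M(\delta)}\operatorname{MSE}_{P'}\le CN^4 .$$

See Appendix A.6 for the proof. The separation also appears in the metric used in [1], the expected cosine similarity with the true gradient.

**Corollary 1.** In Setting MW, every model-free estimator with budget $B$ has expected cosine similarity at most $C(B/N)^{1/4}$ in some environment in $\mathcal M(CN^{-3/4})$. If $n=2$ and $h_1\mu_1\ne h_2\mu_2$, the average of $B$ copies of $\hat g^{\mathsf P}$ has expected cosine similarity at least $1-C/B$ at $P$.

See Appendix A.7 for the proof. Finally, we return to service-rate control, with scalar rates $\lambda<\mu$.

**Observation 1.** In the $M/M/1$ queue, the IPA estimator of the derivative of mean waiting time with respect to $\mu$ has asymptotic variance per job at least $4\lambda^2(\mu-\lambda)^{-6}$.

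See Appendix A.8 for the proof. The proof of [1, Theorem 2] uses an expression of order $(1-\rho)^{-5}$ at this point. With the correction, its pathwise estimation noise is at least of order $N^{-1}(1-\rho)^{-4}$, which is the order given there for REINFORCE. This does not affect the scheduling experiments in [1].

## 6 Conclusion

For the policies studied here, knowing the dynamics reduces gradient estimation error by a power of the horizon, compared with any model-free method. In the single-server queue we have identified that power exactly. Several questions remain.

- With several bottlenecks, the optimal exponent for trace-based estimators lies between $3$ and $7/2$ under the conditions of Theorem 4. We have not closed this gap.
- We do not treat general input distributions or horizons much longer than $(1-\rho)^{-2}$.
- Our upper bounds concern unbiased estimators, and make no claim about the smoothed estimator of [1].
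- Our lower bounds concern estimating a gradient. Finding a good policy may be easier.

## References

1. E. Che, J. Dong, H. Namkoong. Differentiable discrete event simulation for queuing network control. arXiv:2409.03740, 2024.
2. N. Kallus, M. Uehara. Statistically efficient off-policy policy gradients. ICML, 2020.
3. I. Ziemann, A. Tsiamis, H. Sandberg, N. Matni. How are policy gradient methods affected by the limits of control? arXiv:2206.06863, 2022.
4. S. Tu, B. Recht. The gap between model-based and model-free methods on the linear quadratic regulator: an asymptotic viewpoint. COLT, 2019.
5. G. Paczolay, M. Papini, A. M. Metelli, I. Harmati, M. Restelli. Sample complexity of variance-reduced policy gradient: weaker assumptions and lower bounds. arXiv:2610.03165, 2026.
6. L. Cesani, M. Papini, M. Restelli. Variance-reduced policy gradient is nearly minimax-optimal. arXiv:2610.13692, 2026.
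7. S. Asmussen, R. Y. Rubinstein. The efficiency and heavy traffic properties of the score function method in sensitivity analysis of queueing models. Adv. Appl. Probab., 1992.
8. S. Li, R. Johari, X. Kuang, S. Wager. Experimenting under stochastic congestion. arXiv:2302.12093.
9. P. Glasserman. *Gradient Estimation via Perturbation Analysis.* Kluwer, 1991.
10. H. Mao, S. B. Venkatakrishnan, M. Schwarzkopf, M. Alizadeh. Variance reduction for reinforcement learning in input-driven environments. ICLR, 2019.
11. X.-R. Cao, H.-F. Chen. Perturbation realization, potentials, and sensitivity analysis of Markov processes. IEEE Trans. Automat. Control, 1997.
12. A. L. Stolyar. MaxWeight scheduling in a generalized switch: state space collapse and workload minimization in heavy traffic. Ann. Appl. Probab., 2004.
13. J. G. Dai, W. Lin. Asymptotic optimality of maximum pressure policies in stochastic processing networks. Ann. Appl. Probab., 2008.
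14. A. Eryilmaz, R. Srikant. Asymptotically tight steady-state queue length bounds implied by drift conditions. Queueing Systems, 2012.
15. P. Dupuis, H. Ishii. On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications. Stochastics, 1991.
16. D. Shah, D. Wischik. Fluid models of congestion collapse in overloaded switched networks. Queueing Systems, 2011.

## Appendix A: Proofs

### A.1 Preliminaries

Write $\langle x,v\rangle=\sum_j\theta_jx_jv_j$, with norm $\|\cdot\|$, so that $p_j(x)=-\mu_j\langle x,R_j\rangle$. Subscripted norms are $L^p$ norms. Let
$$p_i^*=\max\Big(0,\max_{i(j)=i}p_j\Big),\qquad G=\sum_j(p^*_{i(j)}-p_j)+\sum_{i\notin\mathcal B}p_i^* .$$
Every non-empty class is selected with probability at least $e^{-G}/(n+1)$. The same holds for idling at a non-bottleneck.

The zero set of $G$ in $\mathbb R^n$ is the cone $\mathcal K$ of points with $\langle x,\cdot\rangle=\sum_{i\in\mathcal B}\alpha_iw_i$ and $\alpha\ge0$. The map $x\mapsto p(x)$ is a linear bijection, so any $x$ lies within $CG(x)$ of the point of $\mathcal K$ with $\alpha_i=p_i^*(x)$. Since $G$ is Lipschitz, it is comparable to the $\|\cdot\|$-distance $Y$ from $\mathcal K$.

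Let $b(x)$ be the mean increment at $\rho=1$. The actual mean increment is $b(x)+(\rho-1)\lambda$.

Write any vector as $v=-\sum_j\varrho_j(v)\mu_jR_j$. Then $\sum_{i(j)=i}\varrho_j(v)=w_i(v)$, and $\varrho_j(\lambda)>0$. A softmax average is within $\log(n+1)$ of the largest logit, and empty queues have $p_j\le0$. Hence $\langle x,b(x)-\lambda\rangle\le C-\sum_ip_i^*$, which gives
$$\langle x,b(x)-\lambda+v\rangle\le C-\sum_j\varrho_j(v)(p^*_{i(j)}-p_j)-\sum_i(1-w_i(v))p_i^* .\tag{1}$$
Taking $v=\lambda$, and separately using that each server selects at most one class, we obtain
$$\langle x,b(x)\rangle\le C-cG(x),\qquad w_i(b(x))\ge0\quad(i\in\mathcal B).\tag{2}$$

**Lemma 1.** The following hold in both settings.

(a) For $k\le N$, $\mathbb P(|x_k|>r\sqrt N)\le Ce^{-cr^2}$.

(b) There are $\beta\in(0,1)$ and a function $e^{cG}\le\Psi\le e^{CG}$ with $\mathbb E[\Psi(x_{k+1})|x_k]\le\beta\Psi(x_k)+C$. In particular, $\mathbb E\Psi(x_k)\le C$.

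(c) Mark steps as successes, adaptedly to a filtration in which $x_k$ is Markov. Fix an integer $q$. Suppose that for every $K$, on $\{\Psi(x_k)\le K\}$ the next $q$ steps contain a success with conditional probability at least $c(K)>0$. Then, given the past at time $k$, the next $r$ steps contain at most $cr$ successes with probability at most $C\Psi(x_k)e^{-cr}$.

(d) Let $\phi$ be a linear combination of the $w_i$, $i\in\mathcal B$, with bounded coefficients. For $r\ge C$,
$$\sum_{k<N}1\{|\phi(x_k)|\le r\}\,\phi(x_{k+1}-x_k)^2\le r\sqrt N\,X,\qquad\text{where }\mathbb P(X>z)\le Ce^{-cz^2}.$$

*Proof.* (a) By (2), $\|x\|^2$ has drift at most $C+C|x|/\sqrt N$. By concavity, $(N+\|x\|^2)^{1/2}$ has drift at most $C/\sqrt N$. Its increments are bounded, so Azuma's inequality applies.

(b) Let $\bar x$ be the projection of $x$ on $\mathcal K$. By (2), $\langle\bar x,b(x)\rangle\ge0$. The drift of $Y^2$ is therefore at most
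$$2\langle x-\bar x,\ b(x)+(\rho-1)\lambda\rangle+C\le C-cY .$$
Thus $Y$ has bounded increments, and drift at most $-c$ when it is large. Take $\Psi=e^{aY}$ for small $a>0$.

(c) By (b), the $q$-step expectation of $\Psi$ is at most $\beta\Psi+C_1$. Put $\beta'=(1+\beta)/2$, $K=C_1/(\beta'-\beta)$ and $C_2=2C_1/c(K)$. Let $Z$ count the successes in the next $q$ steps. Treating $\Psi(x_k)\le K$ and $\Psi(x_k)>K$ separately gives
$$\mathbb E_k\big[e^{-Z}(\Psi(x_{k+q})+C_2)\big]\le\beta'\Psi(x_k)+C_2\le(1-c)(\Psi(x_k)+C_2).$$
Iterate and apply Markov's inequality.

(d) Let $f(v)=v^2/(4r)$ for $|v|\le2r$, and $f(v)=|v|-r$ otherwise. This function is convex with $|f'|\le1$. The sum in (d), divided by $4r$, is at most
$$f(\phi(x_N))-\sum_kf'(\phi(x_k))\,\phi(x_{k+1}-x_k).$$
By (2), the last sum is a martingale plus a term of size at most $C\sqrt N+C\sum_{i\in\mathcal B}\sum_kw_i(b(x_k))$. In turn, $\sum_kw_i(b(x_k))$ equals $w_i(x_N)-N(\rho-1)$ minus a martingale. These martingales have bounded increments, so (a) and Azuma's inequality finish the proof. ∎

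Let $V_k(x)=\mathbb E[\sum_{t=k}^Nh^\top x_t\mid x_k=x]$, and define the marginal cost of traffic
$$\Delta_k(x)=\sum_j\lambda_j\big(V_{k+1}(x+e_j)-V_{k+1}(x)\big).$$
A blank signal and each possible arrival have probability at least $c$. Therefore
$$\operatorname{Var}(V_{k+1}(x_{k+1})\mid x_k)\ge c\,\Delta_k(x_k)^2.\tag{3}$$

**Lemma 2.** The following hold in both settings.

(a) Always $\partial_{\theta_j}\pi_j\ge0$. For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that the set $\mathcal G=\{x:\max_j\partial_{\theta_j}\pi_j(x)\ge c_\varepsilon\sqrt N\}$ satisfies $\sum_{k<N}\mathbb P(x_k\notin\mathcal G)\le\varepsilon N$ for large $N$.

(b) There is $c_0>0$ with $\sum_{k<N}\mathbb P(|\Delta_k(x_k)|\ge c_0N)\ge c_0N$.

*Proof.* (a) We have $\partial_{\theta_j}p_j=\mu_jx_j$, and $\partial_{\theta_j}p_l\le0$ for $l\ne j$. Hence $\partial_{\theta_j}\pi_j\ge\mu_jx_j\pi_j(1-\pi_j)$.

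Fix $i\in\mathcal B$. Arrivals give the increments of $w_i$ conditional second moment at least $c$. Lemma 1(d) then yields $\sum_k\mathbb P(w_i(x_k)\le a\sqrt N)\le CaN$. Together with Lemma 1(b), this shows that for small $a$ and large $K$, the conditions $w_i(x_k)>a\sqrt N$ and $G(x_k)\le K$ fail at no more than $\varepsilon N$ times in expectation.

When they hold, $\theta_lx_l\ge\theta_{l^+}x_{l^+}-K/\mu_l$ for every $l$. Following a longest queue upstream, we find an entry class $j$ with $x_j\ge ca\sqrt N$. This class and another class at its server are each selected with probability at least $e^{-K}/(n+1)$. (In Setting MP this needs no condition on emptiness; in Setting MW all queues are non-empty here.) So $x_k\in\mathcal G$.

(b) Let $\rho'=1+K/\sqrt N$. By (2), the cost at $\rho'$ is at least $cKN^{3/2}$, with $c$ independent of $K$. The cost at $\rho$ is at most $CN^{3/2}$. Fix $K>\kappa$ so that the difference is at least $N^{3/2}$.

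Let $L_k$ be the likelihood ratio of $\rho'$ to $\rho$ over $k$ steps. Its factors have conditional mean one and equal $1+O(N^{-1/2})$, so $\mathbb EL_k^4\le C$. Telescoping the two kernels gives
$$N^{3/2}\le(\rho'-\rho)\sum_{k<N}\mathbb E[L_k\Delta_k(x_k)].$$
Take $k$ uniformly at random, and put $X=|\Delta_k(x_k)|/N$. By (3) and Lemma 1(a), $\mathbb EX^2\le CN^{-3}\operatorname{Var}F\le C$. Hölder's inequality gives
$$c\le\mathbb E[L_kX]\le\|L_k\|_4\,\|X\|_1^{1/2}\|X\|_2^{1/2}.$$
Hence $\mathbb EX\ge c$, and the Paley–Zygmund inequality proves (b). ∎

We also use the Chapman–Robbins argument. Suppose two experiments have targets $g_0,g_1$ and likelihood ratio $L$, with $\mathbb E_0L^2\le2$. Cauchy–Schwarz applied to $\mathbb E_0[L(\hat g-g_0)]$ gives
$$|g_1-g_0|\le\sqrt{2\operatorname{MSE}_0}+|\operatorname{Bias}_1|.\tag{4}$$
If each of $M$ adaptive observations has conditional likelihood ratio $1+O(t)$, then $\mathbb E_0L^2\le(1+Ct^2)^M$. So (4) applies when $|t|\le c/\sqrt M$.

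### A.2 Proof of Theorem 1

With zero baselines, $\hat g^{\mathsf R}=\sum_th^\top x_t\sum_{k<t}s_k$. The $s_k$ are martingale differences with $|s_k|\le C|x_k|$. Burkholder's inequality and Lemma 1(a) give $\|\sum_{k<t}s_k\|_4\le CN$. Hence $\|\hat g^{\mathsf R}\|_2\le CN^{5/2}$.

For the lower bound, let $a_k$ indicate an external arrival at step $k$, and let $\mathcal I_k=\mathbb E[|s_k|^2|x_k]$. Given the whole queue-length path, the actions are independent. At an arrival step, the action still has law $\pi_\theta(\cdot|x_k)$. Thus
$$\operatorname{Var}\hat g^{\mathsf R}\ge\sum_k\mathbb E\Big[a_k\mathcal I_k\Big(\sum_{t>k}h^\top x_t-b_k\Big)^2\Big]\ge\sum_k\mathbb E\big[a_k\mathcal I_k\operatorname{Var}(F|x_0,\dots,x_{k+1})\big].$$
By (3), this is at least
$$c\sum_t\mathbb E\Big[\Delta_t(x_t)^2\sum_{k<t}a_k\mathcal I_k\Big].$$
Since $\nabla\pi_j(x_k)=\mathbb E[u_{k,j}s_k|x_k]$, we have $\mathcal I_k\ge c_\varepsilon^2N$ on $\mathcal G$.

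Let $t_0=\lfloor c_0N/4\rfloor$. With probability tending to one, there are at least $cN$ arrivals before $t_0$. Take $\varepsilon$ small in Lemma 2(a) and apply Markov's inequality. The event $E$ that at least half this many arrivals occur in $\mathcal G$ before $t_0$ then has probability at least $1-c_0/4$.

On $E$, $\sum_{k<t_0}a_k\mathcal I_k\ge cN^2$. Lemma 2(b) gives
$$\sum_{t\ge t_0}\mathbb P(E,\ |\Delta_t(x_t)|\ge c_0N)\ge c_0N/2 .$$
The variance is therefore at least $cN\cdot N^2\cdot N^2$. ∎

### A.3 Proof of Theorem 2

Apply Lemma 2 with $\varepsilon=c_0/2$. For some $j$, the vector
$$v=\sum_{k<N}\mathbb E\big[|\Delta_k(x_k)|\,\nabla\pi_j(x_k)\big]$$
has $j$th coordinate at least $cN^{5/2}$.

Freeze $\theta$. Define $P^t$ by replacing $\rho$, at the query $(k,x,u)$, with
$$\rho+t\operatorname{sgn}(\Delta_k(x))\,(u_j-\pi_j(x)).$$
The probability of staying at $x$ absorbs the change. For small $t$, $P^t\in\mathcal M(C|t|)$.

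Under a policy $\theta'$, averaging over the action changes the local intensity by $t\operatorname{sgn}(\Delta_k(x))(\pi_j^{\theta'}(x)-\pi_j^\theta(x))$. This vanishes at $\theta'=\theta$. So under $\theta$, the law of the state process and all value functions are the same in $P^t$ as in $P$.

Differentiating the product of the one-step kernels at $\theta'=\theta$ now gives the exact identity
$$\nabla J_N^{P^t}(\theta)=\nabla J_N^P(\theta)+t\,v.\tag{5}$$
Take $t=c/\sqrt{BN}$ in (4). Then $|tv|^2\ge cN^4/B$. ∎

### A.4 Proof of Theorem 3

Let $\ell=2\lceil\log^2N\rceil$. Call an event **likely** if its complement has probability $O(N^{-a})$ for every $a$. The costs and scores are bounded by powers of $N$, so such complements do not affect our moment bounds.

A **run** is a trajectory of the policy on the trace $\xi$. Let $S_{k,j}$ and $D_{k,j}$ count its units of work and its completions in class $j$. Let $I_{k,i}$ count the turns left unused by bottleneck $i$. Define
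$$\eta_{k,j}=D_{k,j}/\mu_j-S_{k,j}/\nu .$$
This is a function of $\xi$ and $S_{k,j}$. It is also a martingale with bounded increments in the run's own history of signals, actions and states.

Write $w=(w_i)_{i\in\mathcal B}$ and $p^*=(p_i^*)_{i\in\mathcal B}$. Two runs on one trace have the same arrivals and turns. At any given time, therefore,
$$w(x-x')=(I-I')/\nu+O(|\eta-\eta'|),\qquad|S-S'|\le C|x-x'|+C|\eta-\eta'|.\tag{6}$$
Let $\Gamma_{ii'}=\sum_jw_i(e_j)w_{i'}(e_j)/\theta_j$ for $i,i'\in\mathcal B$. The $w_i$ are linearly independent, so $\Gamma$ is positive definite. The description of $\mathcal K$ gives
$$w(x)=\Gamma p^*(x)+O(G(x)),\qquad|x-x'|\le C\big(|p^*(x)-p^*(x')|+G(x)+G(x')\big).\tag{7}$$

**Step 1: likely events.** Lemma 1(c) applies with class-$j$ completions as successes. Indeed, an arrival followed by completions along its route produces one within $n+1$ steps. Let $c_1$ be a rate supplied by the lemma for all $j$.

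Fix a small $\varepsilon>0$. Call an interval $[t-r,t]$ **typical** if every class $j$ has at least $c_1r$ completions in it and $|\eta_{t,j}-\eta_{t-r,j}|\le\varepsilon c_1r$. By Lemma 1(c) and Azuma's inequality,
$$\mathbb P([t-r,t]\text{ is not typical}\mid\text{history at }t-r)\le C_\varepsilon\Psi(x_{t-r})e^{-c_\varepsilon r}.\tag{8}$$
For any run, the following are likely to hold throughout the horizon:

- Every interval of length at least $\ell/2$ is typical.
- $G(x_t)\le\ell$ and $\Psi(x_t)\le\beta^{-\ell/2}$.
- Bottleneck $i$ leaves a turn unused only when $p_i^*\le\ell$.

The last holds because idling and empty queues have logits at most zero.

Suppose that, in both runs, all intervals ending at $t$ with length at least $L$ are typical. For each $j$, the run that is ahead in class $j$ earlier passed through the other run's value of $S_{t,j}$. Work done is at least the number of completions, so
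$$|\eta_t-\eta_t'|\le\varepsilon|S_t-S_t'|+CL.\tag{9}$$

**Step 2: the trace nearly determines the cost.** The Skorokhod map for normal reflection in a convex polyhedron is Lipschitz in the supremum norm [15]. We use the following case. Suppose $z=\psi+\Gamma^{-1}y\ge0$, where $y_0=0$ and each $y_i$ is non-decreasing and jumps only at times when $z_i=0$. For two such solutions,
$$\max_k|z_k-z'_k|\le C_\Gamma\max_k|\psi_k-\psi'_k| .$$
This reflection is normal for the inner product $a^\top\Gamma a'$. In one dimension, $C_\Gamma=2$. This is the only place where constants may depend on $\theta$.

On the likely events, a run gives such a solution with $z=(p^*(x)-\ell)^+$ and $y=I/\nu$. Let $\zeta=\max_k|S_k-S_k'|$. By (6), (7) and (9), the two inputs $\psi$ differ by at most $C(\varepsilon\zeta+\ell)$. The Lipschitz bound, with (6) and (7), then gives $\zeta\le C(\varepsilon\zeta+\ell)$, where $C$ is independent of $\varepsilon$. For small $\varepsilon$, it follows that $\zeta\le C\ell$.

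Take the runs independent given $\xi$. We obtain $\mathbb E\operatorname{Var}(F|\xi)=\tilde O(N^2)$. With
$$M_k=\mathbb E[F|\xi,u_0,\dots,u_k]-\mathbb E[F|\xi,u_0,\dots,u_{k-1}],$$
this says
$$\mathbb E\sum_kM_k^2=\tilde O(N^2).\tag{10}$$

**Step 3: little time is spent near the boundary.** Let $\mathcal N=\{k<N:\min_{i\in\mathcal B}p_i^*(x_k)\le\ell^3\}$.

For $i\in\mathcal B$, put $\phi=(\Gamma^{-1}w)_i=p_i^*+O(G)$. A class-$j$ completion at server $i$ lowers $\phi$ by $(\Gamma^{-1})_{ii}/\mu_j\ge c$. On the likely events, each $k\le N-\ell$ with $p_i^*(x_k)\le\ell^3$ is followed within $\ell$ steps by such a completion, at which $|\phi|\le2\ell^3$. By Lemma 1(d), it is likely that
$$|\mathcal N|=\tilde O(\sqrt N).\tag{11}$$

**Step 4: other decisions are quickly forgotten.** Fix $k$. Let a second run copy the first run's actions before step $k$. From step $k$ it draws its actions independently, until the first $t>k$ with $S_t=S'_t$. It then copies again. Each run has the correct joint law with $\xi$, and
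$$M_k=\mathbb E[F-F'\mid\xi,u_0,\dots,u_k].$$
We claim that, apart from a negligible event, $k\notin\mathcal N$ implies $|F-F'|\le C\ell^4$. This is immediate if $k+2\ell^2>N$. Otherwise it suffices to show that the runs merge within $2\ell^2$ steps. During those steps all bottleneck pressures $p_i^*$ exceed $\ell^3/2$, so $I=I'$ on the likely events.

Call $t$ **regular** for a run if $G(x_t)\le K$ and $[t-r,t]$ is typical for all $K\le r\le\ell/2$. Condition on the run's history at $t-\ell$, and suppose $\Psi(x_{t-\ell})\le\beta^{-\ell/2}$. Lemma 1(b) bounds the conditional mean of $\Psi(x_{t-r})$ by $C$ for $r\le\ell/2$. By (8), for a large constant $K$, time $t$ is regular with conditional probability at least $9/10$.

Apply Azuma's inequality to each run separately. It is likely that at least half of the times $k+\ell,k+2\ell,\dots,k+\ell^2$ are regular for both. At such a time, (6), (7), (9) and $I=I'$ give
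$$|S-S'|\le C\varepsilon|S-S'|+CK .$$
For small $\varepsilon$, therefore, $|S-S'|\le CK$.

From this position, the following steps merge the runs.

1. Suppose $S$ and $S'$ differ at a bottleneck. Its total work is the same in both runs, so it has classes with $S_j<S_j'$ and $S_l>S_l'$. Give it a turn, and let the first run serve $j$ and the second serve $l$. These queues have positive pressure, so they are non-empty.
2. Otherwise, take a class $j$ where $S$ and $S'$ differ, with no such class upstream. Both runs have received the same class-$j$ jobs, so this queue is non-empty in the run that is behind. Give its server a turn, and let that run serve $j$ while the other idles.

Each step reduces $\sum_j|S_j-S_j'|$, so boundedly many are needed and $G$ stays bounded. Given all service requirements and both runs' past signals and actions, this sequence has probability at least some $c>0$. The chance that $\ell/2$ such opportunities all fail is at most $(1-c)^{\ell/2}$. This proves the claim, and hence
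$$\|1\{k\notin\mathcal N\}M_k\|_2=\tilde O(1).\tag{12}$$

**Step 5: conclusion.** The score $s_k$ has mean zero given $\xi,u_0,\dots,u_{k-1}$. Thus $\hat g^{\mathsf T}=\mathbb E[\sum_ks_kM_k|\xi]$, and
$$\|\hat g^{\mathsf T}\|_2\le C\Big\|\sum_k|x_k||M_k|\Big\|_2 .$$
By Lemma 1(a), it is likely that $\max_k|x_k|\le\ell\sqrt N$. By (12), the terms with $k\notin\mathcal N$ contribute $\tilde O(N^{3/2})$. The remaining terms sum to at most
$$\max_{k\in\mathcal N}|x_k|\;|\mathcal N|^{1/2}\Big(\sum_kM_k^2\Big)^{1/2}.$$
By (10) and (11), this has $L^2$ norm $\tilde O(N^{1/2}N^{1/4}N)=\tilde O(N^{7/4})$.

With one bottleneck, (7) gives $|x_k|\le C\ell^3$ for $k\in\mathcal N$ on the likely events. The last contribution is then $\tilde O(N^{5/4})$. ∎

### A.5 Proof of Theorem 4

Let $\rho=1+\epsilon$ with $\epsilon\ge0$ small, and let $y=y(\theta)$, which is continuous in $\theta$. The process $x_k-k\epsilon y$ has mean increment $b(x_k)+\epsilon(\lambda-y)$.

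Apply (1) with $v=\lambda+\epsilon(\lambda-y)$. For small $\epsilon$, all $\varrho_j(v)\ge0$ and all $w_i(v)\le1$. Hence
$$\langle x,b(x)+\epsilon(\lambda-y)\rangle\le C .$$
The optimality conditions for $y$ give $\langle y,\cdot\rangle=\sum_{i\in\mathcal B}\alpha_iw_i$, where $\alpha_i\ge0$ and $\alpha_i=0$ unless $w_i(y)=1$. By (2),
$$\langle y,b(x)+\epsilon(\lambda-y)\rangle\ge0 .$$
Together these give $\mathbb E\|x_k-k\epsilon y\|^2\le Ck$. Therefore
$$J_N(\theta;1+\epsilon)=\tfrac12\epsilon N(N+1)\gamma(\theta)+O(N^{3/2}),$$
with a constant independent of $\epsilon$ and $\kappa$.

Put $H=J_N(\cdot\,;1+K/\sqrt N)-J_N(\cdot\,;1)$. Since $\gamma$ is continuous and non-constant, for a large constant $K$ the $L^2(\Theta)$-distance from $H$ to the constants is at least $N^{3/2}$. Take $\kappa\ge K$. Poincaré's inequality on the box gives $\|\nabla H\|_{L^2(\Theta)}\ge cN^{3/2}$.

Divide $[1,1+K/\sqrt N]$ into $\lceil C\sqrt B\rceil$ equal intervals. For one of them, the gradients at the endpoints differ by at least $cN^{3/2}/\sqrt B$ in $L^2(\Theta)$. Only the $BN$ signals and the $BN$ query responses depend on $\rho$. So for large $C$, inequality (4) applies to these endpoints at every $\theta$. Square it and integrate over $\Theta$. ∎

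### A.6 Proof of Theorem 5

**(a), unbiasedness.** Let $Q$ be the state kernel under the policy. Define $T_jf(x)=\mu_j(f(x-e_j)-f(x))$ when $x_j>0$, and $T_jf(x)=0$ otherwise. Then $(\partial Q)f=\partial\pi^\top Tf$.

Removing a class-$j$ job multiplies its softmax weight by $q$. Consequently,
$$\pi(x-e_j)-\pi(x)=(1-q)\,\pi_j(x)\big(\pi(x-e_j)-e_j\big).$$
For $x_j>0$, expanding the two kernels gives
$$T_jQf(x)=QT_jf(x)+\mu_j\big(\pi(x-e_j)-\pi(x)\big)^\top Tf(x-e_j).$$
When $x_j=1$, the two terms involving $T_jf(x-e_j)$ cancel, so its definition is immaterial.

A class-$j$ departure has probability $\mu_j\pi_j(x)$. Combining the two displays,
$$T_jQf(x)=\mathbb E\big[(A_kTf(x_{k+1}))_j\mid x_k=x\big].\tag{13}$$
Now $\partial Q^{k+1}=\sum_{t\le k}Q^t(\partial Q)Q^{k-t}$. The vectors $\partial\pi(x_t)$ are supported on non-empty queues, and the matrices $A_k^\top$ preserve this property along the path. Iterating (13) gives, from any initial state,
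$$\partial\,\mathbb Ef(x_{k+1})=\mathbb E[d_k^\top Tf(x_k)].\tag{14}$$
Take $f(x)=h^\top x$ and sum over $k$.

**(a), second moment.** At time $t$, place a label on every non-empty queue. At each step $k\ge t$, move the labels according to the rows of $A_k$, with labels on the same queue moving together. They all merge before the system empties, at which point we delete them.

If $G$ is bounded, the labels merge within $n$ steps with probability at least $c$. To see this, fix a non-empty queue $l$, and let every other non-empty queue have one departure that sends its labels to $l$. By Lemma 1(b,c), the probability of not having merged by time $k$ is at most $Ce^{-c(k-t)}$.

Let $\chi_{t,k}$ be this probability conditional on the queue-length path. The vector $\partial\pi(x_t)$ has coordinate sum zero and size at most $C|x_t|$. Its contribution to $d_k$ cancels once the labels merge. Hence
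$$|d_k|\le C\sum_{t\le k}|x_t|\chi_{t,k},\qquad\|d_k\|_2\le C\sum_{t\le k}\|x_t\|_4\,(\mathbb E\chi_{t,k})^{1/4}\le C\sqrt N.\tag{15}$$
Summing over $k$ proves (a).

**(b).** There are finitely many reachable triples $z=(k,x,u)$, say $Z$. The gradient is a polynomial in their transition probabilities. At $P$, its derivative for moving probability from $x$ to a possible successor $x'$ in row $z$ is
$$\varphi_z(x')=\nabla\Big[\mathbb P(x_k=x)\,\pi_\theta(u|x)\,\big(V_{k+1}(x')-V_{k+1}(x)\big)\Big].$$
We claim that $\sum_z\max_{x'}|\varphi_z(x')|\le CN^{5/2}$. The rows of $A_k$ are substochastic, so (13) gives $|V_{k+1}(x')-V_{k+1}(x)|\le CN$. For each $k$, the three terms of the product rule each contribute at most $CN^{3/2}$:

- By (14) and (15), $\sum_x|\nabla\mathbb P(x_k=x)|\le C\sqrt N$.
- We have $\mathbb E\sum_u|\nabla\pi_\theta(u|x_k)|\le C\,\mathbb E|x_k|\le C\sqrt N$.
- Every possible successor, including $x$, has probability at least $c$. The third term is thus at most $C\,\mathbb E|\nabla V_{k+1}(x_{k+1})|$. Restart (14) at time $k+1$ and use (15), restricted to $t>k$, to bound this by $CN^{3/2}$.

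Let $a_z=\max_{x'}|\varphi_z(x')|+1/Z$. Query each $z$ exactly $\lfloor BNa_z/\sum_{z'}a_{z'}\rfloor$ times, and return the gradient of the empirical MDP. The kernel $P$ is used only to choose this allocation.

For small $\delta$, continuity bounds the coefficients of row $z$ by $a_z$ throughout $\mathcal M(\delta)$. The linear term of the estimator then has variance at most
$$(1+o(1))\Big(\sum_za_z\Big)^2\Big/(BN)\le CN^4/B .$$
For fixed $N$, the Taylor remainder has second moment $O(B^{-2})$, uniformly over $\mathcal M(\delta)$. ∎

### A.7 Proof of Corollary 1

For the first claim we may assume $B\le N$. Use the environments $P^{\pm t}$ with $t=(N^3B)^{-1/4}$. Theorem 5(a) gives $|\nabla J_N|\le CN^{3/2}$. By (5), the unit gradient directions in these two environments sum to a vector of length at most $C/(tN)$.

The two laws of the data are within $Ct\sqrt{BN}$ in total variation. The two expected similarities therefore sum to at most
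$$C/(tN)+Ct\sqrt{BN}\le C(B/N)^{1/4}.$$

Now let $n=2$, and differentiate in $\theta_j$. Then $d_k=\delta_k(e_j-e_l)$, where $l\ne j$. Each departure multiplies $\delta_k$ by a number in $[0,1]$, so $\delta_k\ge\partial_{\theta_j}\pi_j(x_k)$. Since $h_1\mu_1\ne h_2\mu_2$, Lemma 2(a) gives $|\nabla J_N|\ge cN^{3/2}$. The second claim follows from Theorem 5(a) and $1-\cos(\hat g,g)\le2|\hat g-g|^2/|g|^2$. ∎

### A.8 Proof of Observation 1

Consider a busy cycle with $\tau$ jobs, and let $H$ be the sum of their IPA derivatives. Consistency of IPA gives
$$\mathbb EH/\mathbb E\tau=g:=\mu^{-2}-(\mu-\lambda)^{-2}.$$
The regenerative asymptotic variance is $\sigma^2=\mathbb E(H-g\tau)^2/\mathbb E\tau$.

The cycle's score for $\lambda$ is $U=\sum_{r\le\tau}(1/\lambda-T_r)$, where the $T_r$ are its inter-arrival times. Wald's identity gives $\mathbb EU^2=\mathbb E\tau/\lambda^2$. The number of jobs and the duration of a cycle have exponential moments, so we may differentiate $\mathbb E(H-g\tau)=0$ in $\lambda$. This gives
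$$\mathbb E[(H-g\tau)U]=\mathbb E\tau\,\partial_\lambda g .$$
By Cauchy–Schwarz, $\sigma^2\ge\lambda^2(\partial_\lambda g)^2=4\lambda^2(\mu-\lambda)^{-6}$. ∎
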